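\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\vh}{\hat\tau_{d,M}}
\newcommand{\inte}{\operatorname{int}}
\title{Sharp sample thresholds for minimal time control\\ via randomly sampled linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a minimal time control problem with Lipschitz dynamics and state constraints, in dimension $n\ge2$. We study the linear program that imposes the Hamilton-Jacobi-Bellman (HJB) inequalities on a polynomial with $N$ free coefficients at only $M$ independent random points. The sampling density is comparable to the power $-\beta$ of the distance to the initial point, where $0\le\beta<n+1$. Suppose that the minimal time is approached by trajectories that satisfy the velocity, state and target constraints strictly; this requires velocity sets with full-dimensional convex hulls. We prove that, as the degree grows, the critical sample size is $N^{\max\{1,\,2-2\beta/(n+1)\}}$. Far below it, the program is unbounded with probability tending to one. Far above it, the value converges in probability to the minimal time. The threshold is thus $N^2$ for uniform sampling, and $N$, with no logarithm, for a density that does not depend on the dynamics. For every feasible problem, without the strictness assumption, we show that a number of samples linear in $N$ gives with high probability a valid and accurate lower bound, provided that the velocity, state and target sets are slightly enlarged. No regularity of the value function is assumed. The constants are not explicit.
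\end{abstract}

\section{Introduction}

\subsection{Motivation and related works}
The minimal time needed to steer a nonlinear system to a target is the value of a linear program (LP) over the subsolutions of the HJB equation \cite{Vin,LHPT}. Oustry and Tacchi \cite{OT} restrict this LP to polynomials of bounded degree, prove that the resulting semi-infinite programs converge, and solve them by cutting planes. Convergence rates for the related sum-of-squares hierarchy are given in \cite{KHJ,STL}. In all these results the HJB inequality holds at every point. In the experiments of \cite{OT}, however, it is tested at random points. The resulting estimates are accurate, whereas the bounds certified afterwards by a global solver are expensive and deteriorate at the higher degrees. This leads to the question that we answer here: how many random constraints per basis function are needed for the value of the LP to be right?

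With $N$ unknowns and $M$ samples, the scenario approach \cite{CC,CG} shows that a solution violates a fraction of order $N/M$ of the constraints. This does not control the value, because a thin layer of violated constraints can separate the initial point from the target. The guarantee of de Farias and Van Roy \cite{dFVR} uses a bounding set for the coefficients and a sampling law that depends on an optimal policy. The bounds of \cite{MSL,MSKL} pass through approximate feasibility, using Lipschitz constants on a bounded decision set. Sampled programs for continuous control problems are also studied in \cite{Kor,BCRB}. Without a bound on the coefficients, such programs are often unbounded, a difficulty addressed by moment matching in \cite{Mar}. We know of no earlier determination of the critical sample size for these programs.

Two other subjects offer analogies. In univariate polynomial least squares, the sufficient sample size is $N^2$ for uniform points and $N$ for Chebyshev distributed points, up to logarithms \cite{CDL}; optimal independent sampling uses order $N\log N$ points \cite{CM}. In sampling-based motion planning, percolation removes a logarithm from the connection radius of a random graph \cite{SK}. Our problem has no graph, and a polynomial can be exponentially large in a region without samples. To handle this we combine Peetre's maximal function \cite{Pee}, the logarithmic integral \cite{Koo}, and a multiscale decomposition of random defects in the manner of \cite{Gac,DRS}.

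\subsection{Contribution}
Let the dynamics be Lipschitz, let $n\ge2$, and sample time and state with a density comparable to the power $-\beta$ of the distance to the initial point. Put $N_\beta=N^{\max\{1,\,2-2\beta/(n+1)\}}$.
\begin{itemize}
\item If $M/N_\beta\to0$, the sampled LP is unbounded with probability tending to one (Theorem~\ref{th:lower}).
\item If a strictly admissible trajectory of duration $\tau$ exists, the value exceeds $\tau$ with probability at most $Ce^{-cM/N_\beta}$ (Theorem~\ref{th:upper}). When such trajectories approach the minimal time, $N_\beta$ is therefore the threshold for convergence (Corollary~\ref{cor:threshold}). The exponent does not depend on the number of control variables.
\item For any feasible problem, underactuated ones included, a slightly enlarged problem gives a valid lower bound of prescribed accuracy with probability at least $1-Ce^{-cM/N}$, if $\beta\ge(n+1)/2$ and the degree is large (Theorem~\ref{th:general}).
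\item The linear threshold is not a consequence of approximate feasibility. If the state set has interior and $M=o(N\log N)$, then with high probability some polynomials of nearly optimal value pass all the tests while violating the HJB inequality by any prescribed amount (Proposition~\ref{prop:holes}).
\end{itemize}
For the upper bound, we average the HJB inequality along a flow that goes around the holes of the sample. The density of the flow is small in each hole, and is shaped so that no polynomial can concentrate there. Section~\ref{sec:ineq} identifies such densities, and Section~\ref{sec:flow} builds the flow.

\subsection{Mathematical notation}
We write $|\cdot|$ for the Euclidean or Hermitian norm, $B(x,r)$ for a closed ball, and $\R_d[t,x]$ for the polynomials of degree at most $d$. The second difference of a function $g$ is $\Delta_ug(z)=g(z+u)+g(z-u)-2g(z)$. The positive constants $c,C$ may change from line to line. They never depend on $d$, on $M$, or on the polynomial under study. The notation $a\asymp b$ means $cb\le a\le Cb$.

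\section{Problem statement and sampled Linear Programming formulation}

\subsection{The minimal time control problem}
Let $K\subset X\subset\R^n$ and $U\subset\R^m$ be compact, and let $T>0$. We write
\[
q=n+1,\qquad y=(t,x),\qquad Y=[0,T]\times X,\qquad y_0=(0,x_0).
\]
The dynamics $f(y,u)\in\R^n$ are Lipschitz on a neighborhood of $Y\times U$. We set $\bar f=(1,f)$ and $\mathcal F(y)=\mathsf{conv}\,f(y,U)$. The minimal time $\tau^*$ is the least $\tau\le T$ for which some solution of $\dot x\in\mathcal F(t,x)$, $x(0)=x_0$, stays in $X$ on $[0,\tau]$ and satisfies $x(\tau)\in K$.

\begin{assumption}\label{as:1}
We have $n\ge2$ and $x_0\in X\setminus K$, and such a solution exists.
\end{assumption}

With $\nabla$ denoting the gradient in $(t,x)$, the hierarchy of \cite{OT} is
\begin{equation}\tag{$R_d$}\label{Rd}
\sup_{V\in\R_d[t,x]}V(y_0)\quad\text{s.t.}\quad 1+\nabla V\cdot\bar f\ge0\text{ on }Y\times U,\qquad V\le0\text{ on }[0,T]\times K.
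\end{equation}
It has $N=\binom{d+q}{q}\asymp d^q$ unknowns. Convexifying the velocities does not change its constraints, so the following result applies.

\begin{theorem}[{\cite{Vin}, \cite[Sections 2 and 3.1]{OT}}]\label{th:OT}
Under Assumption~\ref{as:1}, an optimal trajectory exists, and $\mathsf{val}\eqref{Rd}$ increases to $\tau^*$ as $d\to\infty$.
\end{theorem}

\subsection{The sampled program}
\begin{assumption}\label{as:2}
The pairs $(y_i,u_i)$, $1\le i\le M$, are independent with law $\varpi(y)\,dy\otimes\nu$. The probability measure $\nu$ has support $U$. The probability density $\varpi$ on $Y$ satisfies $\varpi(y)\asymp|y-y_0|^{-\beta}$ for some $\beta\in[0,q)$.
\end{assumption}
Uniform sampling corresponds to $\beta=0$. Writing $y_i=(t_i,x_i)$, we study
\begin{equation}\tag{$R_{d,M}$}\label{RdM}
\vh=\sup_{V\in\R_d[t,x]}V(y_0)\quad\text{s.t.}\quad
\begin{cases}1+\nabla V(y_i)\cdot\bar f(y_i,u_i)\ge0&\text{for all }i,\\ V(y_i)\le0&\text{whenever }x_i\in K.\end{cases}
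\end{equation}
Clearly $\mathsf{val}\eqref{Rd}\le\vh\le+\infty$. Note that $N_\beta\asymp d^{\max\{q,\,2q-2\beta\}}$.

\subsection{Strict trajectories}
A curve $\gamma\in C^1([0,\tau],\R^n)$, with $\tau\le T$, is a \emph{strict trajectory} of duration $\tau$ if $\gamma(0)=x_0$, $\gamma(\tau)\in\inte K$, and, for some $r>0$,
\[
B(\gamma(t),rt)\subset X,\qquad B(\dot\gamma(t),r)\subset\mathcal F(t,\gamma(t))\qquad(0\le t\le\tau).
\]
The point $x_0$ may lie on the boundary of $X$.

\begin{assumption}\label{as:3}
The infimum of the durations of strict trajectories is $\tau^*$.
\end{assumption}
Lemma~\ref{lem:strict} gives a sufficient condition that allows active state constraints. We use Assumption~\ref{as:3} only in Corollary~\ref{cor:threshold}.

\section{Obstructions for small samples}

\subsection{Unboundedness}
\begin{theorem}\label{th:lower}
Under Assumptions~\ref{as:1}--\ref{as:2}:
\begin{itemize}
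\item[(i)] if $M<2^{-q}N$, then $\vh=+\infty$ almost surely;
\item[(ii)] for $d\ge C$, we have $\Pb(\vh=+\infty)\ge\exp(-CMd^{2\beta-2q})$.
\end{itemize}
\end{theorem}
\begin{proof}
It suffices to find $W\in\R_d[t,x]$ with $W(y_0)>0$, with $\nabla W\cdot\bar f\ge0$ at all samples, and with $W\le0$ at the samples in the target. All positive multiples of $W$ are then feasible.

(i) The space $\R_{\lfloor d/2\rfloor}[t,x]$ has dimension at least $2^{-q}N>M$. A nonzero polynomial vanishes only on a null set. By induction, the evaluations at $y_0,\dots,y_M$ are therefore almost surely linearly independent on this space. Take an element equal to $1$ at $y_0$ and to $0$ at the samples, and let $W$ be its square.

(ii) Let $L=\lfloor d/8\rfloor$, and define a polynomial $g$ of degree $L-1$ by
\[
g(\sin^2\vartheta)=L^{-3}\sum_{l=1}^L\frac{\sin^2l\vartheta}{\sin^2\vartheta}.
\]
On $[0,\pi/2]$ we have $L^{-1}\sum_l\sin^2l\vartheta\asymp\min\{1,L^2\vartheta^2\}$. Hence $k(t)=g(t/T)^4\asymp(1+d^2t)^{-4}$ on $[0,T]$, and
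\begin{equation}\label{eq:kernel}
\int_t^Tk\le C(t+d^{-2})k(t),\qquad\int_0^Ts^2k(s)\,ds\le Cd^{-4}\int_0^Tk.
\end{equation}
With $\varrho=|x-x_0|$, set
\[
W(t,x)=\int_t^Tk(s)\,\bigl(b_1d^{-4}-b_2s^2-\varrho^2\bigr)\,ds.
\]
Its degree is at most $d/2+3\le d$. By \eqref{eq:kernel}, there is $C_0$, independent of $b_1,b_2$, such that on $Y\times U$
\begin{align*}
\nabla W\cdot\bar f&\ge k(t)\bigl(\varrho^2+b_2t^2-b_1d^{-4}-C_0\varrho(t+d^{-2})\bigr)\\
&\ge k(t)\bigl(\varrho^2/2+(b_2-C_0^2)t^2-(b_1+C_0^2)d^{-4}\bigr).
\end{align*}
Take $b_2=C_0^2+1$. Then use \eqref{eq:kernel} to choose a constant $b_1$ such that $W(y_0)>0$. We obtain $\nabla W\cdot\bar f\ge0$ outside $B(y_0,Cd^{-2})$. Since $x_0\notin K$, we also have $W\le0$ on $[0,T]\times K$ for large $d$. The ball has probability at most $Cd^{2\beta-2q}$, and the LP is unbounded whenever the sample misses it.
\end{proof}

\subsection{Lack of approximate feasibility}
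\begin{proposition}\label{prop:holes}
Under Assumptions~\ref{as:1}--\ref{as:2}, suppose that $\inte X\ne\emptyset$, $d\to\infty$ and $M=o(N\log N)$. Fix $\epsilon,L>0$. With probability tending to one, some feasible $V$ in \eqref{RdM} satisfies $V(y_0)\ge\tau^*-\epsilon$ and $\min_{Y\times U}(1+\nabla V\cdot\bar f)\le-L$.
\end{proposition}
\begin{proof}
Fix $R\ge1$. A fixed ball in $\inte Y$ contains $cN/R^q$ disjoint balls of radius $R/d$, each of probability at most $CR^q/N$. The expected number of empty ones tends to infinity, and the events of being empty are pairwise negatively correlated. By Chebyshev's inequality, with probability tending to one some ball $B(y',R/d)$ is empty. Write $y'=(t',x')$.

Theorem~\ref{th:OT} gives a fixed polynomial subsolution $V_0$ with $V_0(y_0)\ge\tau^*-\epsilon/2$. Let $L'=L+\epsilon+\max_{Y\times U}(1+\nabla V_0\cdot\bar f)$. Take an odd $l\asymp d$ with $2ql<d$, and let $\phi(s)=T_l(s)/(ls)$, where $T_l$ is the Chebyshev polynomial. Then $\phi(0)^2=1$ and $|\phi|+|\phi'|/l\le C/(1+l|s|)$ on $[-\frac12,\frac12]$. The polynomial
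\[
W(y)=-L'(t-t')\prod_{j=1}^q\phi\Bigl(\frac{(y-y')_j}{2\operatorname{diam}Y}\Bigr)^2
\]
satisfies $\nabla W(y')\cdot\bar f=-L'$. Moreover $|W|\le CL'/d$ on $Y$, and $|\nabla W|\le CL'/R$ at the samples. For $R$ and then $d$ large, $V=V_0+W+\frac{\epsilon}{4(1+T)}(t-1-T)$ has the required properties.
\end{proof}

\section{A weighted inequality for polynomials}\label{sec:ineq}

\subsection{Coordinates and weights}
Fix an integer $k\ge1$ and $\kappa\in(0,1/8)$. Constants in this section and the next depend only on $n,k,\kappa$, unless stated otherwise. We work on
\[
H=\{z=(\sigma,\zeta)\in[0,\infty)\times\R^n\},\qquad\xi=\frac{\zeta}{1+\sigma}.
\]
Later, $\sigma$ will be a rescaled square root of time, and $\xi$ a direction in a thin cone around a strict trajectory. Let $\mathcal P_d$ be the set of maps
\[
p(z)=P(\sigma^2/d^2,\ \sigma^2\xi/d^2),
\]
where $P$ is a polynomial map from $\R^q$ to $\R$ or $\R^q$, of degree at most $kd$. These maps are holomorphic where $\sigma\ne-1$.

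For $A\ge1$, put
\[
Q(z)=A(1+\sigma)\sum_{l=1}^n(|\xi_l|-1)_+^2.
\]
Let $\Sigma$ be the sum of a uniform variable on $I=[(1-2\kappa)d,(1-\kappa)d]$ and an independent centered Gaussian of variance $d/(2A)$. It will serve as a stopping time. Set $S_1(\sigma)=\Pb(\Sigma>\sigma)$ and $S_2=-\kappa d\,S_1'$. Both take values in $(0,1]$.

For a function $\psi$ on $H$, a unit vector $e\in\R^q$ and $0<b\le1$, define
\[
J_\psi(z,e,b)=\int_0^{\sigma/10}\frac{\Delta_{ue}\psi(z)}{u^2+b^2}\,du.
\]
We call $\psi$ a \emph{penalty} if it is $1$-Lipschitz, $0\le\psi\le\sqrt\sigma$, and $J_\psi\le1$ for all arguments. Let $e_1$ be the direction of $\zeta_1$. A point $z$ is \emph{$\Lambda$-shielded} if $\sigma\ge100$ and $J_\psi(z+se_1,e_1,b)\le-\Lambda$ for all $|s|\le1$ and $0<b\le1$.

A penalty defines two weights, one for each family of constraints, each with a core region:
\begin{align*}
w_1&=(1+\sigma)^{1-n}S_1e^{-Q-\psi},&\mathcal C_1&=\{\sigma\le d,\ |\xi|_\infty\le2\},\\
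w_2&=(1+\sigma)^{-n}S_2e^{-Q-\psi},&\mathcal C_2&=\{(1-3\kappa)d\le\sigma\le d,\ |\xi|_\infty\le2\}.
\end{align*}
Finally, let $\ell_1(z)=1+|z|$ and $\ell_2(z)=d+|z|$.

\subsection{The maximal inequality}
For a bounded function $F\ge0$ on $H$, Peetre's maximal function is
\[
F^*(z)=\sup_{z'\in H}F(z')\,(1+|z-z'|)^{-q-1}.
\]
It satisfies $F(z')\le F^*(z')\le F^*(z)(1+|z-z'|)^{q+1}$.

\begin{proposition}\label{prop:max}
There are constants $A$ and $C_*$ with the following property. Let $d\ge C_*$, let $\psi$ be a penalty, let $p\in\mathcal P_d$, $i\in\{1,2\}$ and $F=|p|w_i$. Then:
\begin{itemize}
\item[(a)] $|\nabla p|\,w_i\le C_*F^*$ on $H$;
\item[(b)] $F\le e^{-\ell_i}F^*$ outside $\mathcal C_i$;
\item[(c)] $F\le C_*e^{-\Lambda/5}F^*$ at the $\Lambda$-shielded points of $\mathcal C_i$, for every $\Lambda>0$;
\item[(d)] $\int_HF^*\le C_*\int_H\frac{\sigma}{1+\sigma}F$.
\end{itemize}
Moreover, $\log w_i$ is Lipschitz on $\{\sigma\le2d,\ |\xi|\le R\}$, with a constant depending only on $n,k,\kappa,R$.
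\end{proposition}

\begin{proof}
We may assume $p\not\equiv0$.

\emph{Step 1: the weights.} If $|\xi|_\infty\ge2$, then $Q\ge A|\zeta|_\infty/2\ge cA(1+|z|)$. Gaussian tail bounds give $S_i\le e^{-A\kappa^2\sigma}$ for $\sigma\ge d$, and $S_2\le e^{-A\kappa^2d}$ for $\sigma\le(1-3\kappa)d$. Thus
\begin{equation}\label{eq:decay}
w_i\le e^{-c_1A\ell_i}\quad\text{outside }\mathcal C_i,
\end{equation}
with $c_1$ independent of $A$. In particular, $F$ decays exponentially. We also have $S_1\ge1/2$ on $[0,d/2]$ and, for large $d$, $S_2\ge1/4$ on $I$.

Each $S_i$ is a Gaussian convolution of a nonnegative function, so $e^{A\sigma^2/d}S_i$ is log-convex. The nonnegative function $\varphi=-\log S_i$ therefore satisfies $\varphi''\le2A/d$ on $\R$. This implies $\varphi'^2\le4A\varphi/d$, so $\sqrt\varphi$ is $\sqrt{A/d}$-Lipschitz. Since $\varphi\le\log4$ somewhere in $[0,d]$, we get $|\varphi'|\le CA$ on $[0,2d]$. The function $Q$ is locally $C^{1,1}$ and homogeneous of degree one in $(1+\sigma,\zeta)$. Consequently, on $\{\sigma\le2d,\ |\xi|\le R\}$, the function $\Psi_0=-\log w_i-\psi$ satisfies
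\begin{equation}\label{eq:smooth}
|\nabla\Psi_0|\le C_RA,\qquad\nabla^2\Psi_0\preceq\frac{C_RA}{1+\sigma}\,\mathrm{Id}.
\end{equation}
This proves the last assertion, once $A$ is fixed below.

\emph{Step 2: a growth bound.} We claim that, with $C_1$ independent of $A$,
\begin{equation}\label{eq:growth}
|p(z')|\le F^*(z)\,e^{C_1\ell_i(z)}\qquad\bigl(z\in H,\ z'\in\mathbb C^q,\ |z'-z|\le(1+\sigma)/2\bigr).
\end{equation}
Let $i=1$. On $\{\sigma\le d/2,\ |\xi|_\infty\le1\}$ we have $Q=0$, and hence $|p|\le CF^*(0)e^{2\sqrt\sigma}$. Lemma~\ref{lem:cone} gives $|P(y)|\le CF^*(0)e^{Cd\sqrt{|y|}}$ on $\mathbb C^q$.

Let $i=2$. On $\{\sigma\in I,\ |\xi|_\infty\le1\}$ we have $|p|\le F^*(0)e^{Cd}$. This bounds $P$ on a fixed set with nonempty interior. The Bernstein-Walsh inequality gives
\[
|P(y)|\le F^*(0)e^{Cd}(1+|y|)^{kd}\le F^*(0)e^{Cd(1+\sqrt{|y|})}\quad\text{on }\mathbb C^q.
\]

In both cases, the argument $y$ of $P$ corresponding to $z'$ satisfies $d^2|y|\le C(1+|z|)^2$. Also $F^*(0)\le F^*(z)(1+|z|)^{q+1}$. This proves \eqref{eq:growth}.

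Fix $A\ge1$ with $c_1A\ge C_1+1$. Then \eqref{eq:decay} and \eqref{eq:growth} prove (b). With Cauchy's estimate, they also prove (a) outside $\mathcal C_i$, and at the points of $\mathcal C_i$ with $\sigma\le100$.

\emph{Step 3: the core.} Let $z$ be within distance $1$ of $\mathcal C_i\cap\{\sigma\ge100\}$, so that $\ell_i(z)\le C\sigma$. For a real unit vector $e$, the function
\[
g(\omega)=\log\frac{|p(z+\omega e)|\,w_i(z)}{F^*(z)}
\]
is subharmonic near the disc $|\omega|\le L=\sigma/10$. By \eqref{eq:growth} and $w_i\le1$, it is at most $CL$ there. For real $u\in[-L,L]$, with $\Psi=\Psi_0+\psi$,
\[
g(u)\le(q+1)\log(1+|u|)+\Psi(z+ue)-\Psi(z).
\]
By \eqref{eq:smooth}, the right side is at most $CL$ in absolute value, and $\Delta_{ue}\Psi_0(z)\le Cu^2/L$. Lemma~\ref{lem:disc} yields
\begin{equation}\label{eq:poisson}
g(\pm\ii b)\le C+\frac b\pi J_\psi(z,e,b)\qquad(0<b\le1).
\end{equation}

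Now take $z\in\mathcal C_i$ with $\sigma\ge100$, and apply \eqref{eq:poisson} at the points $z+e\cos\vartheta$. At these points, $w_i$ and $F^*$ are comparable to their values at $z$. Hence, for $\sin\vartheta\ne0$,
\[
\log\frac{|p(z+\exp(\ii\vartheta)e)|\,w_i(z)}{F^*(z)}\le C+\frac{|\sin\vartheta|}{\pi}\,J_\psi(z+e\cos\vartheta,e,|\sin\vartheta|).
\]
Since $J_\psi\le1$, Cauchy's estimate gives (a). If $z$ is $\Lambda$-shielded, take $e=e_1$ and average over $\vartheta$. The sub-mean inequality gives $\log(F/F^*)\le C-2\Lambda/\pi^2$, which proves (c).

\emph{Step 4: integration.} The supremum defining $F^*(z)$ is attained at some $z'$. At that point,
\[
F^*(z')\le F^*(z)(1+|z-z'|)^{q+1}=F(z').
\]
By (b), $z'\in\mathcal C_i$. By (a) and \eqref{eq:smooth}, $|\nabla p|\le C|p(z')|$ on $B(z',1)\cap H$. Thus $F\ge cF(z')$ on $B(z',c)\cap H$, and it follows that
\[
F^*(z)\le C\int_H\frac{\sigma''}{1+\sigma''}\,F(z'')\,(1+|z-z''|)^{-q-1}\,dz''.
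\]
Integrating in $z$ proves (d).
\end{proof}
From now on, $A$ is fixed as in this proposition.

\section{Flows that avoid the holes of the sample}\label{sec:flow}

\subsection{The reference flow}
A \emph{flow} is a positive $C^1$ function $\rho$ on $H$ such that each $\rho(\sigma,\cdot)$ is a probability density. It has \emph{velocity} $v$ if, for each $\sigma$, the field $v(\sigma,\cdot)$ is measurable and
\begin{equation}\label{eq:cont}
\int g\,\partial_\sigma\rho\,d\zeta=\int v\cdot\nabla g\,\rho\,d\zeta
\end{equation}
for all $g\in C^1(\R^n)$ with polynomially bounded gradient. We will not need measurability of $v$ in $\sigma$. The reference flow is
\[
\rho_\infty=\bigl((1+\sigma)Z\bigr)^{-n}e^{-Q},\qquad Z=2+\sqrt{\frac{\pi}{A(1+\sigma)}}\in[2,4].
\]

\begin{lemma}\label{lem:ref}
The flow $\rho_\infty$ has a velocity $v_\infty$ with $|v_\infty-\bar v|_\infty\le(1+\sigma)^{-1/2}$, where $\bar v_l=\xi_l-\frac12\operatorname{sgn}(\xi_l)(|\xi_l|-1)_+$.
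\end{lemma}
\begin{proof}
The density is a product of even factors, so we consider one coordinate $\xi\ge0$. Put $s=A(1+\sigma)$. Let $\mu=Z^{-1}e^{-s(\xi-1)_+^2}$ be the density of this coordinate, and let $\mathsf m=\int_\xi^\infty\mu$. The velocity of $\zeta=(1+\sigma)\xi$ that keeps $\mathsf m$ constant is $\xi+s\,\partial_s\mathsf m/\mu$. It solves the continuity equation.

For $\xi\le1$, we have $\mathsf m=\frac12-\xi/Z$, so $s\,\partial_s\mathsf m/\mu=-\xi\sqrt{\pi/s}/(2Z)$. For $\xi\ge1$,
\[
\mathsf m=\frac1{Z\sqrt s}\int_{\sqrt s(\xi-1)}^\infty e^{-u^2}du,\qquad
\frac{s\,\partial_s\mathsf m}{\mu}=-\frac{\xi-1}2-\frac{\mathsf m}{Z\mu},\qquad
\frac{\mathsf m}{\mu}\le\frac12\sqrt{\frac\pi s}.
\]
The bound follows in both cases.
\end{proof}

\subsection{Sparse sets}
Let $a=6n+18$, let $R_0\ge2$, and put $R_{j+1}=R_j^a$. Given a finite set $\mathcal B=\mathcal B_0\subset\mathbb Z^q$, let $\mathcal B_{j+1}$ be the set of $z\in\mathcal B_j$ such that $B(z,R_{j+1})$ contains $2a$ points of $\mathcal B_j$ at mutual distances greater than $4R_j$. These sets are eventually empty. We call $\mathcal B$ \emph{$R_0$-sparse} if, for every $j\ge0$, the set $\mathcal B_j$ does not meet $B(0,R_{j+1}^2)$.

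\begin{lemma}\label{lem:sparse}
Let $\mathcal B$ be a random finite set such that $\Pb(S\subset\mathcal B)\le\pi_0^{\#S}$ for every finite $S$. Put $\Theta=(3R_0)^{2aq}$. Then
\[
\Pb\bigl(\mathcal B_j\cap B(0,R_{j+1}^2)\neq\emptyset\bigr)\le(\Theta^2\pi_0)^{(2a)^j}.
\]
In particular, $\mathcal B$ is $R_0$-sparse with probability at least $1-2\Theta^2\pi_0$.
\end{lemma}
\begin{proof}
By induction, if $z\in\mathcal B_j$, then $\mathcal B$ contains a set of $(2a)^j$ points of $B(z,2R_j)$, taken from a deterministic list of at most $L_j$ sets. Indeed, the $2a$ sets used at the next level are disjoint. We have $L_0=1$ and $L_{j+1}\le((3R_{j+1})^qL_j)^{2a}$. Hence
\[
(2a)^{-j}\log L_j\le2aq\sum_{l\ge1}(2a)^{-l}a^l\log(3R_0)=\log\Theta.
\]
The ball $B(0,R_{j+1}^2)$ contains at most $(3R_{j+1}^2)^q\le\Theta^{(2a)^j}$ lattice points. A union bound gives the first claim. The second follows by summation if $\Theta^2\pi_0\le1/2$, and is trivial otherwise.
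\end{proof}

\subsection{Construction of the penalty and of the flow}
\begin{proposition}\label{prop:flow}
Let $\Lambda>0$, and let $R_0$ be large enough in terms of $n,A,\Lambda$. Let $\mathcal B$ be a finite $R_0$-sparse set within distance $q$ of $\{z\in H:|\xi|_\infty\le2\}$. Then there are a penalty $\psi$ and a flow $\rho$, with velocity $v$, such that:
\begin{itemize}
\item[(a)] every point within distance $q$ of $\mathcal B$ is $\Lambda$-shielded;
\item[(b)] $\rho_\infty e^{-\psi}\le\rho\le2\rho_\infty e^{-\psi}$, and $\rho=\rho_\infty$ outside a compact set;
\item[(c)] $|v-v_\infty|\le1$.
\end{itemize}
\end{proposition}

\begin{proof}
Constants in this proof do not depend on $R_0$, on $\Lambda$, or on the level $j$.

\emph{Step 1: disjoint cylinders.} Fix $j$ and write
\[
R=R_j,\qquad E=R^{6n+12},\qquad\Gamma=\Gamma_j=R^{1/(6a)}.
\]
Let $\mathcal E_j$ be a maximal subset of $\mathcal B_j\setminus\mathcal B_{j+1}$ with mutual distances greater than $4R$. A ball of radius $R_{j+1}$ centered in $\mathcal E_j$ contains fewer than $2a$ points of $\mathcal E_j$. Link two points of $\mathcal E_j$ when their distance is at most $R_{j+1}/(2a)$. Each connected component then has fewer than $2a$ points, and diameter at most $R_{j+1}$.

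Fix a component, and let $v_*$ be the value of $\bar v$ at one of its points. By sparsity and Lemma~\ref{lem:ref}, within distance $R_{j+1}$ of the component we have
\begin{equation}\label{eq:frozen}
\sigma\ge cR_{j+1}^2,\qquad|\xi|_\infty\le3,\qquad|v_\infty-v_*|\le C/R_{j+1}.
\end{equation}
We use the norm $\|z\|=\max\{|\sigma|/E,\ |\zeta-\sigma v_*|\}$, whose balls are long cylinders in the direction of the flow.

Start with the points of the component as centers, and with $\lambda=R^2$. The $\|\cdot\|$-balls of radius $\lambda$ cover the Euclidean $5R$-neighborhood of the component. While two centers are within $\|\cdot\|$-distance $2\Gamma^2\lambda$, delete one of them and multiply $\lambda$ by $\Gamma^3$. This preserves the covering property. The process stops after fewer than $2a$ steps, with $R^2\le\lambda$ and $\Gamma^2\lambda\le R^3$.

We call the final $\|\cdot\|$-balls of radius $\lambda$ \emph{inner cylinders}, and the concentric ones of radius $\Gamma^2\lambda$ \emph{outer cylinders}. The outer cylinders of one component are disjoint. Their Euclidean diameters are at most $CER^3\le R^{a-2}$, so those of different components are more than $R^4$ apart. The inner cylinders of all levels together cover the $(q+1)$-neighborhood of $\mathcal B$.

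\emph{Step 2: the penalty.} Fix a smooth even function $\phi$, nonincreasing on $\R_+$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $s_j=8(\Lambda+1)/\log\Gamma_j$. The sums $\sum_js_j$ and $\sum_j1/\Gamma_j$ tend to zero as $R_0\to\infty$. For a cylinder of level $j$ with center $(\sigma_*,\zeta_*)$, define
\[
\varrho=|\zeta-\zeta_*-(\sigma-\sigma_*)v_*|,\qquad
h(\varrho)=\int_\lambda^{\Gamma\lambda}\phi(\varrho/\mu)\,d\mu,\qquad
\psi_*=s_j\,\phi\Bigl(\frac{\sigma-\sigma_*}{\lambda E}\Bigr)h(\varrho).
\]
The function $\psi_*$ is smooth, and is supported in the interior of the outer cylinder. Let $\psi_j$ be the sum of these functions at level $j$, and let $\psi=\sum_j\psi_j$.

We have $0\le h\le\Gamma\lambda$ and
\[
h'(\varrho)=\int_{\varrho/(\Gamma\lambda)}^{\varrho/\lambda}\phi'(u)\,\frac{du}u.
\]
Thus $h$ is constant on $[0,\lambda]$, $-C\le h'\le0$, and $-C/\lambda\le h''\le C/(\Gamma\lambda)$. Since $E\ge\Gamma$, it follows that
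\begin{equation}\label{eq:bump}
0\le\psi_*\le s_j\Gamma\lambda,\qquad|\nabla\psi_*|\le Cs_j,\qquad
-\frac{Cs_j}{\lambda}\mathrm{Id}\preceq\nabla^2\psi_*\preceq\frac{Cs_j}{\Gamma\lambda}\mathrm{Id}.
\end{equation}
The same bounds hold for the sum over a component, because the supports are disjoint.

For a given $z$, at most one component contributes to $\Delta_{ue}\psi_j(z)$ in the range $u\le R^3$. Its contribution is at most $Cs_j\min\{u^2/(\Gamma\lambda),\Gamma\lambda\}$. For $u\ge R^3$ we have $\Delta_{ue}\psi_j\le2s_jR^3$. Therefore
\begin{equation}\label{eq:positive}
\sum_j\int_0^{\sigma/10}\frac{(\Delta_{ue}\psi_j(z))_+}{u^2}\,du\le C\sum_js_j\le1.
\end{equation}
By \eqref{eq:frozen} and \eqref{eq:bump}, we also have $\psi_j\le s_j\sqrt\sigma$ and $|\nabla\psi|\le1$. Hence $\psi$ is a penalty.

Let $z$ lie in an inner cylinder. We have $h(0)-h(\varrho)\ge\varrho/2-\lambda$ for $\varrho\le2\Gamma\lambda$. This gives $\Delta_{ue_1}\psi_j(z)\le-s_ju/2$ for $6\lambda\le u\le\Gamma\lambda$. Since $\Gamma\lambda\le\sigma/10$, we obtain from \eqref{eq:positive}
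\[
J_\psi(z,e_1,b)\le1-\tfrac14s_j\log(\Gamma/6)\le-\Lambda.
\]
This proves (a).

\emph{Step 3: conservation of mass.} We construct flows $\rho_j$ with velocities $v_j$ by downward induction, starting from $(\rho_\infty,v_\infty)$ above the last nonempty level. The induction hypothesis is
\begin{equation}\label{eq:induction}
1\le\frac{\rho_j}{\rho_\infty\exp(-\sum_{l\ge j}\psi_l)}\le\prod_{l\ge j}(1+1/\Gamma_l)\le2,\qquad|v_j-v_\infty|\le1/R_j.
\end{equation}
Suppose that it holds for $(\rho',v')=(\rho_{j+1},v_{j+1})$. Let $B$ be the slice at time $\sigma$ of an outer cylinder of level $j$. It is a ball of radius $\Gamma^2\lambda\le R^3$. On $B$, the function $Q+\sum_{l>j}\psi_l$ has bounded gradient, and Hessian of norm at most $C/R_{j+1}^2$. Hence
\begin{equation}\label{eq:affine}
\rho'\asymp e^{\ell}\ \text{ on }B,\quad\text{for some affine function $\ell$ with }|\nabla\ell|\le C.
\end{equation}

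In the cylinder, put
\[
\chi=\Bigl(1-\frac{\varrho^2}{\Gamma^4\lambda^2}\Bigr)^2,\qquad
\theta(\sigma)=\frac{\int_B(1-e^{-\psi_*})\rho'}{\int_B\chi e^{-\psi_*}\rho'},\qquad
G=e^{-\psi_*}(1+\theta\chi).
\]
Set $G=1$ outside the outer cylinders of level $j$. The function $G$ is $C^1$, since $\theta$ vanishes when $|\sigma-\sigma_*|\ge2\lambda E$. By construction $\int_B(G-1)\rho'=0$, so $\rho_j=G\rho'$ is a flow.

By \eqref{eq:affine}, the numerator of $\theta$ is at most $C\int_{\varrho\le2\Gamma\lambda}e^\ell$. Its denominator is at least $c\int_{2\Gamma\lambda\le\varrho\le\Gamma^2\lambda/2}e^\ell$. The spherical means of $e^\ell$ are nondecreasing in the radius, so $0\le\theta\le C\Gamma^{-n}\le1/\Gamma$. This proves the first part of \eqref{eq:induction}.

\emph{Step 4: the velocity.} Let $D=\partial_\sigma+v'\cdot\nabla_\zeta$. Applying \eqref{eq:cont} for $\rho'$ to the function $gG$ gives
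\begin{equation}\label{eq:defect}
\int g\,\partial_\sigma\rho_j=\int v'\cdot\nabla g\,\rho_j+\sum_B\int_Bg\,(D\log G)\,\rho_j.
\end{equation}
Differentiating the identity $\int_B(G-1)\rho'=0$ in the same way gives
\begin{equation}\label{eq:mean}
\int_B(D\log G)\,\rho_j=0\quad\text{for each slice }B.
\end{equation}
The function $\varrho$ is constant in the direction $(1,v_*)$, and $|v'-v_*|\le C/R_{j+1}$. Hence
\[
|D\psi_*|+|D\chi|\le C\Gamma/E+C/R_{j+1}\le R/E.
\]
Expanding \eqref{eq:mean} now gives $|\theta'|\int_B\chi e^{-\psi_*}\rho'\le C(R/E)\int_B\rho'$. Integrate over a unit ball near a maximizer of $\ell$ on $\partial B$, at distance $1$ from $\partial B$. This shows that $\int_B\chi e^{-\psi_*}\rho'\ge cR^{-6}\max_B\rho'$. Since $B$ has volume at most $CR^{3n}$, we conclude that
\[
|\theta'|+|D\log G|\le CR^{3n+7}/E.
\]

On $B$ we have $\rho_j\asymp e^{\ell-\psi_*}$, where $\psi_*$ is radial and nonincreasing. By \eqref{eq:mean}, we may subtract a constant from $g$ on each slice. Lemma~\ref{lem:poincare} then bounds the absolute value of the last sum in \eqref{eq:defect} by
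\[
\frac{CR^{6n+10}}{E}\int|\nabla g|\,\rho_j=CR^{-2}\int|\nabla g|\,\rho_j.
\]
By the Hahn-Banach theorem in $L^1(\rho_j\,d\zeta;\R^n)$, this sum equals $\int v''\cdot\nabla g\,\rho_j$ for a field $v''$, independent of $g$, with $|v''|\le CR^{-2}$. The velocity $v_j=v'+v''$ satisfies \eqref{eq:induction}. The pair $(\rho_0,v_0)$ has properties (b) and (c).
\end{proof}

\section{Convergence of the sampled programs}

\subsection{The sharp threshold}
\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:1}--\ref{as:2}, let $\tau$ be the duration of a strict trajectory. There are $c,C>0$ such that, for all $d,M\ge1$,
\[
\Pb(\vh>\tau)\le C\exp(-cM/N_\beta).
\]
If $\beta>q/2$, this probability also tends to zero when $d\to\infty$ with $M\ge CN$.
\end{theorem}

\begin{proof}
Since $\vh$ is nondecreasing in $d$, we may assume that $d$ is large.

\emph{Step 1: a chart.} Approximate $\dot\gamma$ uniformly by a polynomial and decrease $r$. We may then assume that $\gamma$ is a polynomial curve of degree $k$, and that for some $\kappa\in(0,1/8)$ the following holds. Whenever $0\le t\le\tau$ and $|x-\gamma(t)|\le rt$,
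\begin{equation}\label{eq:tube}
x\in X,\qquad B(\dot\gamma(t),r)\subset\mathcal F(t,x),\qquad\text{and } x\in K\ \text{ if }t\ge(1-4\kappa)^2\tau.
\end{equation}
For an aperture $\alpha\in(0,1]$, define
\[
t(\sigma)=\tau\sigma^2/d^2,\qquad y(z)=\bigl(t,\ \gamma(t)+\alpha t\xi\bigr).
\]
If $V\in\R_d[t,x]$, then $V\circ y$ and $(\nabla V)\circ y$ belong to $\mathcal P_d$. In particular, the constants of Proposition~\ref{prop:max} do not depend on $\alpha$. For $v\in\R^n$,
\begin{equation}\label{eq:chain}
(\partial_\sigma+v\cdot\nabla_\zeta)\,y=t'(\sigma)\,(1,\ \dot\gamma+\alpha\tilde v),\qquad\tilde v=\xi+\frac{\sigma(v-\xi)}{2(1+\sigma)}.
\end{equation}
By Lemma~\ref{lem:ref}, $|v-v_\infty|\le1$ implies $|\tilde v|\le C_2(1+|\xi|)$, where $C_2$ depends only on $n$.

\emph{Step 2: choice of parameters.} Put
\[
C_3=1+\frac2r\Bigl(1+r+\max_{[0,\tau]}|\dot\gamma|\Bigr),\qquad\theta=\min\{\kappa,1/C_3\},\qquad\eta=\frac{4^{-n}\theta}{2C_*}.
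\]
The function $\omega(z)=2+|\dot\gamma(t)|+C_2(1+|\xi|)$ is bounded on the cores and grows polynomially in $|z|$, uniformly in $d$. By Proposition~\ref{prop:max}(b),(c), we can choose $\Lambda$ and $R_*$ so that, for every penalty and every $F=|p|w_i$,
\begin{equation}\label{eq:negligible}
\omega F\le\eta F^*
\end{equation}
at the $\Lambda$-shielded points of $\mathcal C_i$, and at the points outside $\mathcal C_i$ with $|z|\ge R_*$. For $i=2$ and large $d$, it holds at all points outside $\mathcal C_2$.

A \emph{cell} is a cube $z+[0,1)^q$, with $z\in\mathbb Z^q\cap H$, that meets
\[
\{\sigma<d\}\cap\bigl(\{|\xi|_\infty\le2\}\cup B(0,R_*)\bigr).
\]
On the cells we have $\sigma<d$, and $|\xi|$ is bounded independently of $d$. Choose $\alpha$ so that $\alpha|\xi|\le r$ and $\alpha C_2(1+|\xi|)\le r/2$ there. Then \eqref{eq:tube} applies to $y(z)$ on every cell.

Let $z,z'$ lie in one cell with $|z-z'|\le h$, and let $u,u'\in U$ with $|u-u'|\le h$. The map $y$ is Lipschitz on the cells, uniformly in $d$. By Proposition~\ref{prop:max}(a) and the Lipschitz bound on $\log w_i$,
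\begin{equation}\label{eq:osc}
|p(z)-p(z')|\le Ch\,\frac{F^*(z)}{w_i(z)},\qquad|\bar f(y(z),u)-\bar f(y(z'),u')|\le Ch,
\end{equation}
with $C$ independent of the penalty. We fix $h$ small enough that the errors arising from \eqref{eq:osc} in Steps 4 and 5 are at most $\eta F^*/w_i$. Finally, we fix $R_0\ge R_*+q$ as in Proposition~\ref{prop:flow}.

\emph{Step 3: the random event.} Divide each cell into a fixed number of equal subcubes of diameter at most $h$. Cover $U$ by finitely many balls of radius $h/2$ centered in $U$; each has positive $\nu$-measure. A cell is \emph{good} if, for each of its subcubes $O$ and each of these balls $O'$, the set $y(O)\times O'$ contains a sample. Otherwise it is \emph{bad}. Let $\mathcal B$ be the set of lattice points indexing the bad cells.

The map $y$ is injective for $\sigma>0$, with Jacobian $t'\,(\alpha t/(1+\sigma))^n$, and $|y-y_0|\le Ct$ on the cells. In the coordinates $z$, the sampling density is therefore at least
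\begin{equation}\label{eq:intensity}
c\,d^{2\beta-2q}\,\sigma^{2n+1-2\beta}(1+\sigma)^{-n}.
\end{equation}
On at least half of each subcube we have $c\le\sigma\le d$. There, \eqref{eq:intensity} is at least $cd^{2\beta-2q}\sigma^{q-2\beta}\ge c/N_\beta$. If $l$ given cells are bad, the sample misses one of at most $C^l$ sets, each of probability at least $cl/N_\beta$. Lemma~\ref{lem:sparse} thus applies with $\pi_0=Ce^{-cM/N_\beta}$. Hence $\mathcal B$ is $R_0$-sparse except with probability $Ce^{-cM/N_\beta}$.

Suppose that $\beta>q/2$ and $M\ge CN$, with $C$ so large that $\Theta^2\pi_0\le1/2$. Then $Md^{2\beta-2q}\to\infty$. By \eqref{eq:intensity}, each fixed cell is bad with probability tending to zero. For each fixed $j$, the probability in Lemma~\ref{lem:sparse} therefore tends to zero, and it is at most $2^{-(2a)^j}$. By dominated convergence, $\mathcal B$ is sparse with probability tending to one.

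It remains to show that sparsity implies $\vh\le\tau$. Take $\psi,\rho,v$ from Proposition~\ref{prop:flow}, and let $V$ be feasible in \eqref{RdM}. Points of bad cells are $\Lambda$-shielded and satisfy $|z|\ge R_*$. So \eqref{eq:negligible} holds at every point with $\sigma\ne d$ that lies in no good cell. We also have
\begin{equation}\label{eq:compare}
4^{-n}\le(1+\sigma)^ne^{Q+\psi}\rho\le1.
\end{equation}
Put $\bar V(\sigma)=\int V(y(z))\rho(z)\,d\zeta$. This is a $C^1$ function of polynomial growth, and $\bar V(0)=V(y_0)$. Integration by parts gives
\begin{equation}\label{eq:parts}
S_1(0)\,V(y_0)=-\int_0^\infty S_1\bar V'\,d\sigma+\frac1{\kappa d}\int_0^\infty S_2\bar V\,d\sigma.
\end{equation}

\emph{Step 4: the HJB constraints.} Let $p=(p_t,p_x)=(\nabla V)\circ y$ and $F=|p|w_1$. Write
\[
\mathcal L=1+p\cdot(1,\dot\gamma+\alpha\tilde v),\qquad\varepsilon=\eta F^*/w_1.
\]
Let $z$ lie in a good cell, and choose $u$ minimizing $p(z)\cdot\bar f(y(z),u)$. Compare with the constraint at a sample in the same subcube whose control is within $h$ of $u$. By \eqref{eq:osc} and $|p|\le F^*/w_1$, we get $1+p(z)\cdot\bar f(y(z),u)\ge-\varepsilon$. By \eqref{eq:tube} and $\alpha|\tilde v|\le r/2$, this gives
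\[
\mathcal L+\varepsilon\ge\tfrac r2|p_x|\ge0.
\]
Solving the definition of $\mathcal L$ for $p_t$, we obtain $|p|\le1+\varepsilon+C_3(\mathcal L+\varepsilon)$. Since $\theta C_3\le1$, it follows that
\begin{equation}\label{eq:gain}
p\cdot(1,\dot\gamma+\alpha\tilde v)\ge-(1+\theta)+\frac{\theta F-2\eta F^*}{w_1}.
\end{equation}
Outside the good cells, \eqref{eq:gain} follows directly from \eqref{eq:negligible}. It therefore holds whenever $\sigma\ne d$.

By \eqref{eq:cont} and \eqref{eq:chain}, $\bar V'=t'\int p\cdot(1,\dot\gamma+\alpha\tilde v)\rho\,d\zeta$. Using \eqref{eq:gain} and \eqref{eq:compare}, we find
\[
\int_0^\infty S_1\bar V'\ge-(1+\theta)\int_0^\infty S_1t'+\frac{2\tau}{d^2}\Bigl(4^{-n}\theta\int_H\frac{\sigma}{1+\sigma}F-2\eta\int_HF^*\Bigr).
\]
The last bracket is nonnegative, by Proposition~\ref{prop:max}(d) and the choice of $\eta$. Moreover,
\[
\int_0^\infty S_1t'\le\frac{\tau\,\mathbb E[\Sigma^2]}{d^2}\le\tau\bigl((1-\kappa)^2+1/d\bigr).
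\]

\emph{Step 5: the target constraints.} Now let $p=V\circ y$ and $F=|p|w_2$. Suppose that $z\in\mathcal C_2$ lies in a good cell. By \eqref{eq:tube}, a sample in its subcube lies in the target. Hence $p(z)w_2(z)\le\eta F^*(z)$, by \eqref{eq:osc}. Almost everywhere else, the same bound follows from \eqref{eq:negligible}. Therefore
\[
pw_2=-F+2p_+w_2\le-F+2\eta F^*.
\]
By \eqref{eq:compare} and Proposition~\ref{prop:max}(d),
\[
\int_0^\infty S_2\bar V\le-4^{-n}\int_HF+2\eta\int_HF^*\le0.
\]

Equation \eqref{eq:parts} now gives $S_1(0)V(y_0)\le(1+\kappa)\bigl((1-\kappa)^2+1/d\bigr)\tau$. Since $S_1(0)\to1$ and $(1+\kappa)(1-\kappa)^2<1$, we have $V(y_0)\le\tau$ for large $d$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Under Assumptions~\ref{as:1}--\ref{as:3}, let $d\to\infty$ and $M=M(d)$.
\begin{itemize}
\item If $M/N_\beta\to0$, then $\Pb(\vh=+\infty)\to1$.
\item If $M/N_\beta\to\infty$, then $\vh\to\tau^*$ in probability. For $\beta\le q/2$, this condition is also necessary.
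\end{itemize}
In particular, convergence in probability is equivalent to $M/N^2\to\infty$ for uniform sampling, and to $M/N\to\infty$ for $\beta=(n+1)/2$.
\end{corollary}
\begin{proof}
The first statement and the necessity follow from Theorem~\ref{th:lower}. For sufficiency, Theorem~\ref{th:OT} gives $\vh\ge\tau^*-o(1)$. Theorem~\ref{th:upper} applies with $\tau$ arbitrarily close to $\tau^*$.
\end{proof}

\begin{remark}
Theorem~\ref{th:upper} bounds all feasible polynomials at once, so it does not depend on how one is selected. If $V$ satisfies the sampled constraints up to a tolerance $\epsilon$, then $V+\epsilon(t-1-T)$ satisfies them exactly, as in \cite{OT}. On the event $\vh\le\tau$, we thus have $V(y_0)\le\tau+\epsilon(1+T)$. This covers solutions of regularized programs and outputs of cutting-plane algorithms.
\end{remark}

\subsection{Valid lower bounds for arbitrary Lipschitz systems}
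For small $\delta>0$, the \emph{enlarged problem} has state set $X+B(0,\delta)$, target $K+B(0,\delta)$, controls $(u,u')\in U\times B(0,1)$, and dynamics $f(y,u)+\delta u'$. Let $\vh^{\,\delta}$ be the value of its sampled program.

\begin{theorem}\label{th:general}
Under Assumption~\ref{as:1}, for every $\epsilon>0$ there are $\delta_0>0$ and $d_0$ with the following property. Let $0<\delta\le\delta_0$, and sample the enlarged problem as in Assumption~\ref{as:2}, with $\beta\ge q/2$. Then there are $c,C>0$ such that, for all $d\ge d_0$ and $M\ge1$,
\[
\Pb\bigl(\tau^*-\epsilon\le\vh^{\,\delta}\le\tau^*\bigr)\ge1-Ce^{-cM/N}.
\]
Here $\tau^*$ is the minimal time of the original problem.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:OT}, there is a polynomial subsolution $V$ with $V(y_0)\ge\tau^*-\epsilon/2$. The polynomial $V+\frac{\epsilon}{2(1+T)}(t-1-T)$ satisfies both inequalities of \eqref{Rd} strictly. By compactness, it is a subsolution of the enlarged problem for small $\delta$. This gives the lower estimate for every sample.

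Let $x^*$ be an optimal trajectory of the original problem. Define $\gamma$ by $\gamma(0)=x_0$, with $\dot\gamma(t)$ the average of $\dot x^*$ over $[t-s,t+s]\cap[0,\tau^*]$. As $s\to0$, the curve $\gamma$ converges uniformly to $x^*$. Since $\mathcal F$ is continuous and has convex values, the distance from $\dot\gamma(t)$ to $\mathcal F(t,\gamma(t))$ tends uniformly to zero. For small $s$, the curve $\gamma$ is thus a strict trajectory of the enlarged problem, of duration $\tau^*$. Theorem~\ref{th:upper} gives the upper estimate.
\end{proof}

\section{Illustrative examples}
We indicate what the results say about the three systems of \cite{OT}, taking a horizon $T>\tau^*$.

\subsection{The regatta and Zermelo problems}
In both problems, $X$ is a rectangle and $K$ is the part of a disc that lies in $X$. For the regatta, the origin is interior to the convex hull of the polar curve, so Lemma~\ref{lem:strict} gives Assumption~\ref{as:3}. The critical sample size is $d^6$ for uniform sampling, and $d^3$ for a density proportional to $|y-y_0|^{-3/2}$. The same holds for a Zermelo problem when the current is slower than the boat along an optimal trajectory.

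\subsection{Underactuated systems}
The velocity sets of the generalized Brockett integrator have empty interior, so Assumption~\ref{as:3} fails. Theorem~\ref{th:general} still applies.

The enlargement cannot be omitted in general. Suppose that the last state coordinate $x^{(n)}$ has zero velocity. Almost surely, $s=\min_i|x_i^{(n)}-x_0^{(n)}|>0$. All positive multiples of $(T-t)\bigl(s^2-(x^{(n)}-x_0^{(n)})^2\bigr)$ are then feasible in \eqref{RdM}. Hence $\vh=+\infty$ for every $M$ and every $d\ge3$.

\section{Discussion}
The value of the sampled program becomes right before its constraints imply approximate feasibility, because a flow only needs a way around the holes of the sample. The one place that the flow cannot avoid is the initial point, where polynomials resolve distances of order $d^{-2}$. This explains both the quadratic cost of uniform sampling and the gain from concentrating samples there.

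The unboundedness results concern programs with free coefficients. Regularization keeps the value finite and changes that side of the question. Our constants depend on the problem, the sampling law and the accuracy, and the proof makes them very large. The theorems therefore do not give numerical certificates at the low degrees used in \cite{OT}. We leave open the best dependence on the accuracy, the case $n=1$, and the threshold for controllable underactuated systems without enlargement.

\appendix
\section{Technical lemmata}

\begin{lemma}\label{lem:cone}
Let $P$ be a polynomial map on $\R^q$ of degree at most $kd$. Suppose that $|P(s,x)|\le\exp(2d^{1/2}s^{1/4})$ whenever $0\le s\le1/4$ and $|x|_\infty\le s$. Then $|P(y)|\le C\exp(Cd\sqrt{|y|})$ on $\mathbb C^q$, with $C=C(n,k)$.
\end{lemma}
\begin{proof}
Choose a basis $b_1,\dots,b_q$ in this cone, each vector having first coordinate $1/(4q)$. The map $\tilde P(\vartheta)=P(\sum_lb_l\sin^2\vartheta_l)$ is a trigonometric polynomial of degree at most $2kd$ in each variable. For real $\vartheta$, we have $|\tilde P(\vartheta)|\le\prod_l\exp(2\sqrt{d|\vartheta_l|})$.

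In one variable, $\tilde P(\vartheta)\exp(2\ii kd\vartheta-2\sqrt{-2\ii d\vartheta})$ is bounded and holomorphic in the upper half-plane, with the principal square root. It is therefore bounded by its supremum on the real line. On that line, the exponential factor has modulus $\exp(-2\sqrt{d|\vartheta|})$. The lower half-plane is treated symmetrically. Applying this to one variable after another gives
\[
|\tilde P(\vartheta)|\le\prod_l\exp\bigl(2kd|\vartheta_l|+2\sqrt{2d|\vartheta_l|}\bigr)\qquad(\vartheta\in\mathbb C^q).
\]
Finally, every complex number equals $\sin^2\vartheta$ for some $\vartheta$ with $|\operatorname{Re}\vartheta|\le\pi/2$. In this strip, $|\vartheta|\le\frac\pi2|\sin\vartheta|$.
\end{proof}

\begin{lemma}\label{lem:disc}
Let $L\ge2$, and let $g$ be subharmonic near the disc $|\omega|\le L$, with $g\le C_0L$ on that disc. Suppose that $g\le\varphi$ on $[-L,L]$, where $\varphi$ is continuous and $|\varphi|\le C_0L$. Then
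\[
g(\pm\ii b)\le2C_0+\frac b\pi\int_{-L}^L\frac{\varphi(u)}{u^2+b^2}\,du\qquad(0<b\le1).
\]
\end{lemma}
\begin{proof}
By reflection, the harmonic measure of the upper half-disc at $\ii b$ has density
\[
\frac b\pi\Bigl(\frac1{u^2+b^2}-\frac{L^2}{L^4+u^2b^2}\Bigr)
\]
on the diameter. The arc has measure $\frac4\pi\arctan(b/L)$. We bound $g(\ii b)$ by integrating the boundary majorants. The arc contributes at most $4C_0/\pi$, and the second term of the density contributes at most $2C_0/\pi$. The lower half-disc is treated in the same way.
\end{proof}

\begin{lemma}\label{lem:poincare}
Let $n\ge2$, $L\ge2$ and $B=B(0,L)\subset\R^n$. Let $\mu(\zeta)=\exp(\ell(\zeta)-h(|\zeta|))$, where $\ell$ is affine, $h$ is nonincreasing, and both are $C_0$-Lipschitz. For every $g\in C^1(\R^n)$ there is $\bar g\in\R$ such that
\[
\int_B|g-\bar g|\,\mu\le C(n,C_0)\,L^{n+1}\int_B|\nabla g|\,\mu.
\]
\end{lemma}
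\begin{proof}
Let $\zeta^*$ maximize $\ell$ on $\partial B$. Given $\zeta\in B$, choose a unit vector $e\perp\nabla\ell$ with $e\cdot\zeta\ge0$; this is possible since $n\ge2$. Move from $\zeta$ in the direction $e$ until reaching $\partial B$, and then along a shortest spherical arc to $\zeta^*$. This path has length at most $(1+\pi)L$, and $\mu$ is nondecreasing along it.

Choose at most $CL$ points $\zeta_l$ on the path, including its ends, with steps of length at most $1$. The sets $D(\zeta_l)=B\cap B(\zeta_l,2)$ are convex, and two consecutive ones share a ball of radius $1/2$. Let $\bar g$ be the mean of $g$ on $D(\zeta^*)$. Applying the $L^1$ Poincar\'e inequality for convex sets along this chain gives
\[
\int_{D(\zeta)}|g-\bar g|\le C\sum_l\int_{D(\zeta_l)}|\nabla g|\le\frac{CL}{\mu(\zeta)}\int_B|\nabla g|\,\mu.
\]
Since $\mu\asymp\mu(\zeta)$ on $D(\zeta)$, it remains to sum over a cover of $B$ by $CL^n$ such sets.
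\end{proof}

\begin{lemma}\label{lem:strict}
Under Assumption~\ref{as:1}, suppose that:
\begin{itemize}
\item $\tau^*<T$, and $K$ is the closure of its interior;
\item $0\in\inte\mathcal F(t,x^*(t))$ along some optimal trajectory $x^*$;
\item for some Lipschitz field $g$ and some $c_0>0$, we have $B(x+sg(x),c_0s)\subset X$ for all $x\in X$ and $0<s\le c_0$.
\end{itemize}
Then Assumption~\ref{as:3} holds. The last condition is satisfied if $X$ is convex with an interior point $\bar x$, by taking $g(x)=\bar x-x$.
\end{lemma}
\begin{proof}
Choose $r>0$ such that $B(0,2r)\subset\mathcal F$ along $x^*$. Let $L_f>0$ be a Lipschitz constant of $f$, and put $L=L_f/r$. For small $\delta>0$, the function $\phi(t)=t-\delta(e^{Lt}-1)$ is increasing on $[0,T]$. It reaches $\tau^*$ at a time $\tau_\delta$, which tends to $\tau^*$ as $\delta\to0$. Put $x_\delta=x^*\circ\phi$. By convexity, for almost every $t$,
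\[
B(\dot x_\delta(t),2L_f\delta e^{Lt})\subset\mathcal F(\phi(t),x_\delta(t)).
\]
Comparing support functions gives $B(\dot x_\delta(t),L_f\delta)\subset\mathcal F(t,x_\delta(t))$.

Let $s>0$ be much smaller than $\delta$, and let $x'=x^*(\tau^*)$. Choose $x''\in\inte K$ within distance $s$ of $x'$, and so close to it that $x''+sg(x'')\in\inte B(x'+sg(x'),c_0s)$. Concatenate three pieces:
\begin{itemize}
\item the segment from $x_0$ to $x_0+sg(x_0)$;
\item the curve $x_\delta+sg(x_\delta)$;
\item the segments leading to $x''+sg(x'')$ and then to $x''$.
\end{itemize}
Run each segment in time $O(s)$, at speed at most $r/2$. On the middle piece, times, positions and velocities change by $O(s)$.

For small $s$, the velocities of the resulting Lipschitz curve lie in $\mathcal F$ with a uniform margin. The curve stays in $\inte X$ for $t>0$, satisfies the cone condition near $t=0$, and is affine near both ends. Extend it affinely and mollify it with a narrow even kernel. The result is a strict trajectory of duration $\tau_\delta+O(s)$. Every strict trajectory is admissible, so the infimum of their durations is $\tau^*$.
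\end{proof}

\end{document}
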